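# A SHORT CONVERGENCE PROOF FOR MIXED QUASI-VARIATIONAL-LIKE INEQUALITIES WITH SKEW-SYMMETRIC TERMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ceng, Ansari, and Yao on an iterative algorithm for η-cocoercive mixed quasi-variational-like inequalities in reflexive Banach spaces. Separation in $\mathbb R^k$ replaces the Fan-KKM lemma, and convergence follows from one descent inequality. Their assumption that the auxiliary functional is η-strongly convex with a weak-to-strong sequentially continuous derivative even gives convergence in norm. For convergence we assume, as their proof does, that a solution exists and that the step sizes stay in a compact subinterval of $(0,2\mu\nu/\delta^2)$, where $\mu,\nu,\delta$ are the constants of strong convexity, cocoercivity, and Lipschitz continuity of η. Examples show that the printed statement needs both corrections.

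## 1. Introduction

The auxiliary principle solves a variational inequality through a sequence of strongly monotone subproblems. It goes back to Glowinski, Lions, and Trémolières [9] and to Cohen [6], and Zhu and Marcotte [14] analyzed it for cocoercive operators. Ansari and Yao [1] carried it over to mixed variational-like inequalities in Hilbert spaces, where a mapping $\eta(v,u)$ takes the place of $v-u$.

Throughout, $D$ is a nonempty closed convex subset of a real reflexive Banach space $B$. Given $T,A:D\to B^*$, $N:B^*\times B^*\to B^*$, and $w^*\in B^*$, write
$$Fu=N(Tu,Au)-w^*.$$
For a mapping $\eta:D\times D\to B$ and a bifunction $\varphi$, the *mixed quasi-variational-like inequality problem* (MQVLIP) of Ding and Yao [8] asks for $u\in D$ with
$$\langle Fu,\eta(v,u)\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in D.\tag{1.1}$$

The main theorem of Ceng, Ansari, and Yao [4, Theorem 3.2] says that an auxiliary principle algorithm for (1.1) is well defined and converges weakly. Their proof obtains the iterates from the Fan-KKM lemma, studies a Lyapunov function that depends on the step size, and compares two such functions to exclude a second weak cluster point.

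The proof below is simpler in the following respects.

1. The iterates are obtained by separating two convex sets in $\mathbb R^k$. No KKM, fixed point, minimax, or maximal monotonicity theorem is invoked.
2. The Bregman distance alone is the Lyapunov function, so the step sizes need not decrease.
3. The hypotheses force every weakly convergent sequence in $D$ to converge in norm. This is the main simplification. It removes both the weak limit estimates and the comparison of cluster points, and it yields strong convergence.
4. Conditions (ii)(c) and (iii) of [4, Theorem 3.2], and the continuity proviso in its conclusion (III), are not needed.

The printed theorem requires two corrections. It omits the solvability of (1.1), which its proof assumes, and its step-size bound differs from the one its proof uses. We adopt the hypotheses of that proof. Remark 3.4 and Example 3.5 give the details.

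Most of our tools have a history. The descent estimate follows the pattern of [6, 14] and uses the three-point identity of Chen and Teboulle [5]. Under strong monotonicity, the same Lyapunov function appears in [4, Corollary 3.3]. The closest later analysis known to us is that of Bùi and Combettes [3] for Bregman forward-backward splitting, which corresponds to $\eta(v,u)=v-u$. Their general theorem assumes solvability of the subproblems through a range condition and proves weak convergence by comparing cluster points. Huang, Lan, and Teo [11] obtain strong convergence of a related scheme for equilibrium problems. Our existence lemma is a known type of result on monotone equilibrium problems, see Blum and Oettli [2], and elementary approaches to such results appear in [7, 10]. We prove it in full by combining Ville's separation argument for matrix games [13] with Minty's segment argument [12].

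## 2. Preliminaries

Continuity refers to the norm topology unless stated otherwise.

*Definition 2.1.* Let $\delta,\mu,\nu>0$. Each condition below is required for all $u,v,z\in D$.

(i) η is *additive* if $\eta(u,v)=\eta(u,z)+\eta(z,v)$, and *δ-Lipschitz* if $\|\eta(u,v)\|\le\delta\|u-v\|$.

(ii) $F$ is *η-cocoercive* with constant ν if $\langle Fu-Fv,\eta(u,v)\rangle\ge\nu\|Fu-Fv\|^2$.

(iii) φ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$.

(iv) A Fréchet differentiable $K:D\to\mathbb R$ is *η-strongly convex* with constant μ if
$$d(v,u):=K(v)-K(u)-\langle K'(u),\eta(v,u)\rangle\ge\frac\mu2\|v-u\|^2.\tag{2.1}$$

Let η be additive and δ-Lipschitz. Then $\eta(u,u)=0$ and $\eta(u,v)=-\eta(v,u)$. Moreover, η is jointly continuous, since $\eta(u,v)-\eta(u',v')=\eta(u,u')+\eta(v',v)$. An η-cocoercive $F$ is then continuous too, since $\nu\|Fu-Fv\|\le\delta\|u-v\|$.

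**PROPOSITION 2.2.** *Let η be additive and δ-Lipschitz, and let $K$ be η-strongly convex with constant μ. For $u,v,z\in D$,*
$$\langle K'(u)-K'(z),\eta(v,u)\rangle=d(v,z)-d(v,u)-d(u,z),\tag{2.2}$$
$$\langle K'(u)-K'(z),\eta(u,z)\rangle\ge\mu\|u-z\|^2.\tag{2.3}$$
*If $K'$ is also weak-to-strong sequentially continuous, then every bounded sequence in $D$ has a subsequence converging in norm to a point of $D$.*

*Proof.* Expanding the right side of (2.2) and using $\eta(v,z)-\eta(u,z)=\eta(v,u)$ gives the left side. The case $v=z$, together with (2.1), gives (2.3).

By reflexivity, a bounded sequence in $D$ has a subsequence $\{x_i\}$ converging weakly to some $x\in D$. By (2.3),
$$\mu\|x_i-x\|\le\delta\|K'(x_i)-K'(x)\|\longrightarrow0.\qquad\square$$

**LEMMA 2.3.** *Let $f:D\times D\to\mathbb R$ be continuous and convex in the second variable. Suppose that, for some $\mu>0$,*
$$f(u,u)=0,\qquad f(u,v)+f(v,u)\le-\mu\|u-v\|^2,\quad\forall u,v\in D.\tag{2.4}$$
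*Then exactly one $u\in D$ satisfies $f(u,v)\ge0$ for all $v\in D$.*

*Proof.* Uniqueness is immediate from (2.4). For existence, put
$$h(v,u)=f(v,u)+\frac\mu2\|u-v\|^2,\qquad M(v)=\{u\in D:h(v,u)\le0\}.$$
Fix $v$, and choose $r>0$ such that $f(v,\cdot)\ge-1$ within distance $r$ of $v$. By convexity, $f(v,u)\ge-\|u-v\|/r$ whenever $\|u-v\|\ge r$. Thus the closed convex set $M(v)$ is bounded, and hence weakly compact.

Given $v_1,\dots,v_k\in D$, let $H$ be the matrix $(h(v_i,v_j))$, and let Δ be the simplex of probability vectors in $\mathbb R^k$. By (2.4), $H+H^{\mathsf T}$ has nonpositive entries, so $q^{\mathsf T}Hq\le0$ for all $q\in\Delta$. Suppose that the compact convex set $H\Delta$ missed the cone $(-\infty,0]^k$. Strict separation would give a nonzero vector $q\ge0$, which we may scale into Δ, with $q^{\mathsf T}Hp>0$ for all $p\in\Delta$. This fails for $p=q$. So $Hp\le0$ for some $p\in\Delta$, and convexity gives
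$$h\Big(v_i,\sum_jp_jv_j\Big)\le(Hp)_i\le0,\quad i=1,\dots,k.$$
Thus any finitely many of the sets $M(v)$ meet. By weak compactness, some $u$ lies in all of them.

Let $v\in D$ and $v_t=(1-t)u+tv$ with $0<t<1$. Since $u\in M(v_t)$,
$$0=f(v_t,v_t)\le(1-t)f(v_t,u)+tf(v_t,v)\le tf(v_t,v).$$
Dividing by $t$ and letting $t\to0$ gives $f(u,v)\ge0$. □

## 3. The iterative algorithm and its convergence

*Algorithm 3.1* (see [4]). Choose $u_0\in D$ and step sizes $\rho_n>0$. Given $u_n$, let $u_{n+1}\in D$ satisfy
$$\langle\rho_nFu_n+K'(u_{n+1})-K'(u_n),\eta(v,u_{n+1})\rangle+\rho_n\big[\varphi(v,u_{n+1})-\varphi(u_{n+1},u_{n+1})\big]\ge0,\quad\forall v\in D.\tag{3.1}$$

**THEOREM 3.2.** *Let $D$ be a nonempty closed convex subset of a reflexive Banach space $B$. Assume that*

(i) *$F$ is η-cocoercive with constant ν;*

(ii) *η is additive, δ-Lipschitz, and affine in the first variable;*

(iii) *$\varphi:D\times D\to\mathbb R$ is continuous, skew-symmetric, and convex in the first variable;*

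(iv) *$K$ is η-strongly convex with constant μ, and $K'$ is weak-to-strong sequentially continuous.*

*Then (3.1) has exactly one solution $u_{n+1}$ for each $u_n\in D$. If MQVLIP (1.1) has a solution and*
$$0<\inf_n\rho_n\le\sup_n\rho_n<\frac{2\mu\nu}{\delta^2},\tag{3.2}$$
*then*

(I) *$\{u_n\}$ is bounded;*

(II) *$\sum_n\|u_{n+1}-u_n\|^2<\infty$, and in particular $\|u_{n+1}-u_n\|\to0$;*

(III) *$\{u_n\}$ converges in norm to a solution of MQVLIP (1.1).*

*Proof. Existence and uniqueness of the iterates.* The function
$$f(u,v)=\langle\rho_nFu_n+K'(u)-K'(u_n),\eta(v,u)\rangle+\rho_n[\varphi(v,u)-\varphi(u,u)]\tag{3.3}$$
is continuous and convex in $v$. It satisfies (2.4) by (2.3) and skew-symmetry, so Lemma 2.3 applies.

*Descent.* Let $u^*$ be any solution of (1.1). Take $v=u^*$ in (3.1), and add $\rho_n$ times (1.1) with $u=u^*$ and $v=u_{n+1}$. The terms in φ have a nonpositive sum, so
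$$\rho_n\langle Fu_n-Fu^*,\eta(u_{n+1},u^*)\rangle\le\langle K'(u_{n+1})-K'(u_n),\eta(u^*,u_{n+1})\rangle.\tag{3.4}$$
Put $s_n=\|u_{n+1}-u_n\|$ and $e_n=\|Fu_n-Fu^*\|$. Since $\eta(u_{n+1},u^*)=\eta(u_{n+1},u_n)+\eta(u_n,u^*)$, the left side of (3.4) is at least
$$\rho_n(\nu e_n^2-\delta e_ns_n)\ge-\frac{\rho_n\delta^2}{4\nu}s_n^2.$$
By (2.2) and (2.1), the right side is at most $d(u^*,u_n)-d(u^*,u_{n+1})-\frac\mu2s_n^2$. Therefore
$$d(u^*,u_{n+1})+\gamma s_n^2\le d(u^*,u_n),\qquad\gamma:=\frac\mu2-\frac{\delta^2}{4\nu}\sup_m\rho_m>0.\tag{3.5}$$
Together with (2.1), this gives (I). Summing over $n$ gives (II).

*Convergence.* By (I) and Proposition 2.2, a subsequence $\{u_{n_i}\}$ converges in norm to some $\bar u\in D$. By (II), $u_{n_i+1}\to\bar u$ as well. Divide (3.1) by $\rho_n$ and let $n=n_i\to\infty$. Since $F,K',\eta,\varphi$ are continuous and $\inf_n\rho_n>0$, the point $\bar u$ solves (1.1).

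We may thus take $u^*=\bar u$ in (3.5). The sequence $d(\bar u,u_n)$ is nonincreasing and, by continuity, tends to $0$ along $\{n_i\}$. Hence it tends to $0$, and (2.1) gives $u_n\to\bar u$. □

The strongly monotone case, which has its own convergence proof in [4, Corollary 3.3], is now a direct consequence.

**COROLLARY 3.3.** *Assume (ii)–(iv). Let $F$ be Lipschitz continuous with constant $L>0$, and suppose that $\langle Fu-Fv,\eta(u,v)\rangle\ge\beta\|u-v\|^2$ on $D$ for some $\beta>0$. Then (1.1) has a unique solution $u^*$. If $0<\inf_n\rho_n\le\sup_n\rho_n<2\beta\mu/(L^2\delta^2)$, then $u_n\to u^*$ in norm. If $K'$ is also Lipschitz continuous with constant κ, then*
$$\|u_{n+1}-u^*\|\le\Big(\frac{\kappa\delta}{\beta\rho_n}+\frac{L\delta}{\beta}\Big)\|u_{n+1}-u_n\|.$$

*Proof.* Apply Lemma 2.3 to the left side of (1.1), and then Theorem 3.2 with $\nu=\beta/L^2$. For the estimate, put $r=\|u_{n+1}-u^*\|$. Adding and subtracting $Fu_{n+1}$ in (3.4) gives $\rho_n(\beta r^2-L\delta s_nr)\le\kappa\delta s_nr$. □

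The rest of the section compares Theorem 3.2 with the wording of [4]. None of it is used in the proof above.

*Remark 3.4.* (a) Weak continuity of φ, assumed in [4], implies continuity. The range of φ is written there as $\mathbb R\cup\{+\infty\}$, but skew-symmetry is defined by
$$\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0,\quad\forall u,v.$$
For $u=v$ this is meaningful only if $\varphi(u,u)$ is finite, and the inequality then makes every value finite. So the hypotheses of [4, Theorem 3.2] imply (i)–(iv). Proposition 3.7 covers a looser reading that permits infinite values.

(b) The estimate [4, (3.26)] uses
$$c_1<\rho_n<\frac{2\omega}{\delta(1/\nu+c_2)},\qquad c_1,c_2>0,\quad0<\omega<\frac\mu\delta.$$
Such constants exist exactly when (3.2) holds. The printed upper bound [4, (3.3)] is instead
$$\rho_n<\frac{2\mu}{\delta}\Big(\frac1\nu+c_2\Big)\qquad\text{or, with the bracket read as a divisor,}\qquad\rho_n<\frac{2\mu}{\delta(1/\nu+c_2)}.\tag{3.6}$$
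Neither form suffices in general.

*Example 3.5.* In both parts, take $\varphi=0$, $w^*=0$, $N(p,q)=p$, and a constant step size ρ. All structural hypotheses of [4, Theorem 3.2] hold. In particular, the sets in its condition (iii) are bounded segments.

(a) *Solvability must be assumed.* Let $D=B=\mathbb R$, $\eta(v,u)=v-u$, $K(u)=u^2/2$, and $F\equiv1$. Then $u_n=u_0-n\rho$ is unbounded for every $\rho>0$.

(b) *The bound must be corrected.* Let $B$ be the Euclidean plane, $D=\mathbb R\times\{0\}$, and $\xi=(1,\sqrt3)$. Put
$$K(x,y)=\frac{x^2}2,\qquad\eta((x,0),(x',0))=(x-x')\xi,\qquad F(x,0)=x\xi.$$
Then $\mu=\nu=1$, $\delta=2$, and the origin solves (1.1). For $u_n=(x_n,0)$, the algorithm reads $x_{n+1}=(1-4\rho)x_n$. Let $x_0=1$. The step $\rho=3/4$ satisfies both forms of (3.6) with $c_2=1/4$, yet $x_n=(-2)^n$. At $\rho=2\mu\nu/\delta^2=1/2$ we get $x_n=(-1)^n$, so the upper bound in (3.2) is sharp.

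*Remark 3.6.* Theorem 3.2 does cover the second form of (3.6) if $\delta\le1$, and also if $D$ has an interior point $z$. The first case is clear.

In the second case, (ii) gives $\eta(v,u)=S(v-u)$ for a linear map $S$ on $B$. For interior $u$ and any $y\in B$, divide $d(u\pm ty,u)\ge0$ by $t$ and let $t\downarrow0$. This shows that $K'(u)$ annihilates the range of $I-S$. If $x$ lies in that range, so does $Sx$, and for small $t>0$ inequality (2.3) gives
$$\mu t^2\|x\|^2\le\langle K'(z+tx)-K'(z),tSx\rangle=0.$$
Hence $S=I$, and any $\delta>1$ can be replaced by $1$ in (3.2).

**PROPOSITION 3.7.** *Theorem 3.2 remains true if (iii) is replaced by the following assumptions: $\varphi:B\times B\to(-\infty,+\infty]$ is continuous, convex in the first variable, and skew-symmetric in the sense of Definition 2.1; each $\varphi(\cdot,u)$ is finite somewhere on $D$; and $\varphi(z,z)<\infty$ for some $z\in D$. Here a solution $u$ of (1.1) or (3.1) is required to satisfy $\varphi(u,u)<\infty$.*

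The last assumption is automatic when (1.1) is solvable.

*Proof.* With $f$ as in (3.3), let $Z$ be the set of $b\in B^*$ for which some $u\in D$ with $\varphi(u,u)<\infty$ satisfies
$$f(u,v)+\langle b,v-u\rangle\ge0,\quad\forall v\in D.\tag{3.7}$$
If $u,u'$ correspond to $b,b'$, skew-symmetry makes $\varphi(u,u')$ and $\varphi(u',u)$ finite. Adding the two inequalities gives
$$\mu\|u-u'\|\le\|b-b'\|.\tag{3.8}$$

*$Z$ is nonempty.* The convex function $\varphi(\cdot,z)$ is finite and continuous at $z$, so it has a subgradient there. Hence $f(z,v)\ge-c\|v-z\|$ on $D$ for some $c>0$. Separating the epigraph of $f(z,\cdot)$ from the open convex set $\{(v,t):t<-c\|v-z\|\}$ yields a $b$ for which $z$ solves (3.7).

*$Z$ is closed.* If $b_k\in Z$ and $b_k\to b$, the corresponding solutions converge to some $u\in D$ by (3.8). Move the diagonal value of φ to the right side of (3.7) and pass to the limit. Choosing $v$ with $\varphi(v,u)<\infty$ shows that $\varphi(u,u)<\infty$. Thus $b\in Z$.

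*$Z$ is open.* Let $u$ correspond to $b$. For small $r>0$, φ is finite on $C\times C$, where $C=\{v\in D:\|v-u\|\le r\}$. If $\|b'-b\|<\mu r$, Lemma 2.3 gives a solution $u'$ of the problem on $C$ for $b'$. Estimate (3.8), applied on $C$, gives $\|u'-u\|<r$. So $u'$ minimizes the convex function $f(u',\cdot)+\langle b',\cdot-u'\rangle$ locally on $D$, hence globally, and $b'\in Z$.

By connectedness, $Z=B^*$. Taking $b=0$ solves (3.1), and (3.8) gives uniqueness. The descent step involves only finite values of φ and is unchanged. In the convergence step, pass to the limit as in the proof that $Z$ is closed. □
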